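# Dimension-Free Active Learning in Normed Spaces: A Critical Margin and a Tower-Type Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider exact active learning of a partition of $n$ points of a normed space into $k$ classes, when every class has convex hull margin $\gamma$ with respect to one known norm. We show that every normed space has a *critical margin* $\gamma^*\le1$. Below it, $\Omega(n)$ queries are necessary. Above it, $\mathcal O(k)$ label queries suffice, regardless of $n$ and even in infinite dimension. In infinite-dimensional Hilbert space $\gamma^*=1/\sqrt2$, and the hidden constant is polynomial in $1/(\gamma-\gamma^*)$. For general norms we bound the constant by a tower of exponentials in two geometric parameters. Our main result is that no elementary function of those parameters suffices. The proof builds a norm from the symmetry-breaking technique of distributed computing. The same norm shows that a classical theorem of James, by which uniformly non-square spaces are superreflexive, has no elementary quantitative form.

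**Keywords:** active learning, margin, normed space, uniformly non-square space, Ramsey theory

## 1. Introduction

A learner receives a set $X$ of $n$ points and must recover a hidden partition $\mathcal C=(C_1,\dots,C_k)$ of $X$ by asking for the labels of few points. Bressan et al. (2024) showed that this is possible in $\mathbb R^m$ under the *convex hull margin*: points outside a class are farther from its convex hull than $\gamma$ times its diameter. Their algorithm makes roughly $k^22^{\mathcal O(m)}(1+1/\gamma)^{(m-1)/2}\log n$ queries. They prove that the exponential dependence on $m$ is necessary for $\gamma\le1/5$. They also observe that the margin makes sense in any normed space, while their techniques may not extend beyond $\mathbb R^m$.

This leaves a basic question. In which geometries does a margin make exact learning possible with no dependence on the dimension, and at what cost? We answer it when all classes share one known norm. In this respect our setting is narrower than that of Bressan et al. (2024), where each class may have its own unknown seminorm. On the other hand, our space is arbitrary.

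### 1.1 Our contributions

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h)=2^{\operatorname{tow}(h-1)}$, with real arguments rounded down. We call a bound *elementary* if it is at most a tower of exponentials of fixed height.

#### 1.1.1 The critical margin

A $\gamma$-*star* is a set in which every point is farther than $\gamma$ times the diameter from the convex hull of the others. Let $\operatorname{st}(\gamma)$ be the largest size of a $\gamma$-star. Every labeling of a star has margin $\gamma$, so large stars obstruct learning. We show that, up to an arbitrarily small slack in the margin, they are the only obstruction. If $s=\operatorname{st}(\gamma-\varepsilon)$ is finite, then a deterministic algorithm learns $\mathcal C$ with
$$k\cdot\operatorname{tow}\big(s\,(2/\varepsilon)^{\mathcal O(1/\varepsilon)}\big)$$
label queries (Theorem 3). Thus, at every margin except possibly the critical one, the query complexity is either bounded or linear in $n$. In Hilbert space, margin $1/\sqrt2+\varepsilon$ requires only $\mathcal O(k\varepsilon^{-2}\log\frac2\varepsilon)$ queries (Theorem 4).

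#### 1.1.2 The tower is necessary

The tower comes from Ramsey's theorem, and one may suspect that it is an artifact of the proof. We show that it is not. For every small $\varepsilon$ there is a normed space with $\operatorname{st}(1-2\varepsilon)\le1/\varepsilon$ in which two classes with margin $1-\varepsilon$ require about $\log_2n$ label queries, for all $n$ up to $\operatorname{tow}\big(\Omega(\sqrt{\log(1/\varepsilon)})\big)$ (Theorem 8). The cost of learning does eventually stop growing with $n$, but only at a non-elementary value.

#### 1.1.3 A consequence for the geometry of Banach spaces

A norm is *uniformly non-square* with gap $\varepsilon$ if $\min\{\|u+v\|,\|u-v\|\}\le2(1-\varepsilon)$ for all $u,v$ in the unit ball. James (1964, 1972) proved that such a Banach space is superreflexive. In the language of learning, this means that a set of diameter one supports only boundedly many nested linear classifiers of a given margin. We prove that this bound cannot be elementary in $1/\varepsilon$, even for the largest possible margin (Corollary 10).

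## 2. Related work

Ashtiani et al. (2016) obtain dimension-free bounds of order $\operatorname{poly}(k)\log n$ from a margin around the centroid of each class. Bressan et al. (2022) obtain a polynomial dependence on $m$ by strengthening the convex hull margin and adding SEED queries. Ashlagi et al. (2026) find sharp margin thresholds for passive learning of distance-based classifiers in metric spaces. Our stars are a geometric form of the star number of Hanneke and Yang (2015). The proof of Lemma 6 adapts the Ramsey argument by which Li et al. (2022) bound the eluder dimension in terms of stars and thresholds. Our query rule is a variant of the farthest-first traversal of Gonzalez (1985).

Our chains are finite versions of the diametral sequences of Brodskii and Milman (1948). The critical margin is closely related to the constants of uniform normal structure. Maluta (1984) and Amir (1985) showed that this structure implies reflexivity and B-convexity, respectively. Inequality (2) below bounds the Jensen modulus of Naor and Oleszkiewicz (2019). The proof of Lemma 7 uses the interlaced sums and the blocking argument of James (1964), and the averaging of Brunel and Sucheston (1975). Wenzel (1997) made James's theorem quantitative by means of Ramsey's theorem. We know of no earlier result showing that non-elementary bounds are necessary there.

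Our norm is a perturbation of an interpolation norm of the kind studied by Pisier and Xu (1987). The perturbation uses the first-differing-bit recursion that underlies the stepping-up lemma (Erdős et al., 1965), deterministic coin tossing (Cole and Vishkin, 1986), and private interior-point algorithms (Bun et al., 2015). A tower-type gap also separates private from online learning (Alon et al., 2019).

## 3. Preliminaries and notation

Let $E$ be a real normed space. For $A,B\subseteq E$ let $d(A,B)=\inf_{a\in A,b\in B}\|a-b\|$, which is $\infty$ if either set is empty. A label query on $x\in X$ returns the index of the class of $x$. A query $\mathrm{SEED}(U,i)$ returns an arbitrary point of $U\cap C_i$, or reports that none exists. Two intervals are *non-overlapping* if they share at most an endpoint. The letter $c$ denotes positive universal constants, and all random vectors are finitely supported.

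**Definition 1 (Convex hull margin)** *A partition $\mathcal C$ of a finite set $X\subset E$ has margin $\gamma$ if $d(X\setminus C_i,\operatorname{conv}C_i)>\gamma\operatorname{diam}C_i$ for every nonempty class $C_i$.*

**Definition 2** *Let $x_1,\dots,x_q\in E$ have diameter $D$. These points form:*

- *a $\gamma$-star if $d(x_t,\operatorname{conv}\{x_j:j\ne t\})>\gamma D$ for all $t$;*
- *a $\gamma$-chain if $d(x_t,\operatorname{conv}\{x_j:j<t\})>\gamma D$ for all $t$;*
- *a $\gamma$-ladder if $D\le1$ and $d(\operatorname{conv}\{x_j:j\le t\},\operatorname{conv}\{x_j:j>t\})\ge\gamma$ for all $t$.*

*The suprema of $q$ in the three cases are $\operatorname{st}(\gamma)$, $\operatorname{ch}(\gamma)$, and $\operatorname{lad}(\gamma)$. The critical margin of $E$ is $\gamma^*=\inf\{\gamma>0:\operatorname{st}(\gamma)<\infty\}$.*

Subsets of stars are stars. Moreover $\operatorname{st}(1)=\operatorname{ch}(1)=1$, so $\gamma^*\le1$. A Banach space is superreflexive if and only if $\operatorname{lad}(\gamma)<\infty$ for all $\gamma>0$ (James, 1972).

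We use one simple estimate twice. Take a $\gamma$-star with $q\ge2$ points and diameter $D$. Let $Y$ be a uniformly random point of the star minus the mean of the star, and let $Y'$ be an independent copy of $Y$. Then
$$\|Y\|>(1-1/q)\gamma D\qquad\text{and}\qquad\|Y-Y'\|\le D.\tag{1}$$

We also use the bound of Erdős and Rado (1952) for Ramsey's theorem. If the $r$-subsets of a large enough set are colored with $b$ colors, then some $M$-subset has all its $r$-subsets of one color. A tower of $\mathcal O(r)$ twos topped by $bM$ is large enough.

## 4. Learning classifiers in normed spaces

Our first result locates the boundary of dimension-free learning. A partition with margin above $2$ also has margin $2$, so we assume $\gamma\le2$.

**Theorem 3** *Let $E$ be a normed space and let $0<\gamma\le2$.*

1. *Let $0<\varepsilon<\min\{\gamma,1\}$ and suppose $s=\operatorname{st}(\gamma-\varepsilon)<\infty$. Then* FarRec *learns every $k$-partition with margin $\gamma$ using at most $k\operatorname{tow}\big(s(2/\varepsilon)^{c/\varepsilon}\big)$ label queries. In particular, $\mathcal O(k)$ queries suffice for each $\gamma>\gamma^*$.*
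2. *If $\gamma<\gamma^*$, then for every $n$ there is an $n$-point set on which learning $2$-partitions with margin $\gamma$, with success probability $1/2$, requires $\Omega(n)$ label and/or* SEED *queries.*

**Theorem 4** *In any Hilbert space,* FarRec *learns $k$-partitions with margin $1/\sqrt2+\varepsilon$, for $0<\varepsilon\le1$, using $\mathcal O(k\varepsilon^{-2}\log\frac2\varepsilon)$ queries. For fixed $\gamma<1/\sqrt2$, Euclidean $\mathbb R^m$ requires $2^{\Omega(m)}$ queries. For $1<p<\infty$, the critical margin of $L_p[0,1]$ is $2^{-1/r}$, where $r=\max\{p,p/(p-1)\}$.*

### 4.1 FarRec and its analysis

The algorithm keeps the set $S_i$ of queried points of each class. It always queries the unlabeled point that is farthest from all the current hulls.

**Algorithm 1** FarRec$(X,\gamma)$

1. Set $U:=X$ and $S_1:=\dots:=S_k:=\emptyset$.
2. While $U\ne\emptyset$:
   - choose $x\in U$ maximizing $\rho(x)=\min_jd(x,\operatorname{conv}S_j)$;
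   - query the label $i$ of $x$, and add $x$ to $S_i$;
   - give label $i$ to every $y\in U$ with $d(y,\operatorname{conv}S_i)\le\gamma\operatorname{diam}S_i$, and remove these points from $U$.

**Lemma 5** *Let $0<\varepsilon<\gamma\le2$ and $\varepsilon\le1$. If $\mathcal C$ has margin $\gamma$, then* FarRec *returns $\mathcal C$ after at most $4k\operatorname{ch}(\gamma-\varepsilon)/\varepsilon$ queries.*

**Proof** Since $S_i\subseteq C_i$, the margin implies that every assigned label is correct. The set $U$ shrinks and the hulls grow, so the values of $\rho$ at successive queries do not increase.

Let $g=\min\{\gamma,1\}$. Consider any query $x$ other than the first. Let $i$ be its label, and let $j$ attain $r=\rho(x)$. We claim that $\operatorname{diam}S_i\le2r/g^2$ after this query. As $x$ was unlabeled, $\gamma\operatorname{diam}S_j<r$. Hence every point of $S_j$ is within $2r/g$ of $x$. If $j=i$, this proves the claim. If $j\ne i$, then a point outside $C_i$ is within $2r/g$ of $x\in C_i$. The margin gives $\gamma\operatorname{diam}C_i<2r/g$, and again the claim follows.

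Let $x_1,\dots,x_q$ be the queried points of class $i$ in order, with $q\ge2$, and let $D_t=\operatorname{diam}\{x_1,\dots,x_t\}$. When $x_2$ was queried, its value of $\rho$ was at most $D_2$. The claim therefore gives $D_q\le2D_2/g^2$.

Split $\{2,\dots,q\}$ greedily into intervals on which $D_t$ grows by a factor of at most $\gamma/(\gamma-\varepsilon)$. Their number is at most $1+\gamma\ln(2/g^2)/\varepsilon\le3/\varepsilon$. If $[a,b]$ is such an interval and $a<t\le b$, then
$$d(x_t,\operatorname{conv}\{x_a,\dots,x_{t-1}\})>\gamma D_{t-1}\ge(\gamma-\varepsilon)D_b.$$
Thus $x_a,\dots,x_b$ is a $(\gamma-\varepsilon)$-chain, and $q\le1+3\operatorname{ch}(\gamma-\varepsilon)/\varepsilon$. ■

### 4.2 From chains to stars

It remains to bound the length of chains when stars are small. We go through ladders.

**Lemma 6** *For all $\gamma,\varepsilon>0$ we have $\operatorname{ch}(\gamma+\varepsilon)\le2^{\operatorname{st}(\gamma)+\operatorname{lad}(\varepsilon)+2}$.*

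**Proof** Scale a $(\gamma+\varepsilon)$-chain to have diameter $1$. For each $t\ge2$ there is a functional $f_t$ of norm $1$ with $f_t(x_t-x_j)>\gamma+\varepsilon$ for all $j<t$. Color a pair $2\le t<j$ red if $f_t(x_t-x_j)>\gamma$, and blue otherwise.

A red clique is a $\gamma$-star. In a blue clique, $f_t$ is below $f_t(x_t)-\gamma-\varepsilon$ before $x_t$, and at least $f_t(x_t)-\gamma$ from $x_t$ onwards. So a blue clique is an $\varepsilon$-ladder. Ramsey's theorem for graphs concludes the proof. ■

**Lemma 7** *Let $0<\varepsilon<1$ and let $s>\operatorname{st}(1-\varepsilon)$ be an integer. Then $\operatorname{lad}(\varepsilon)\le\operatorname{tow}\big(s(2/\varepsilon)^{c/\varepsilon}\big)$.*

**Proof** Let $J$ be the least integer with $(1+\varepsilon/2)^J\varepsilon/2>3/\varepsilon$, and let $K=2^J$. Note that $K=(2/\varepsilon)^{\mathcal O(1/\varepsilon)}$. For an $\varepsilon$-ladder $x$ define
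$$A(x)=\max\Big\{\Big\|\sum_{j=1}^r(x_{a_j}-x_{b_j})\Big\|:\ r\le K,\ a_1<b_1<a_2<\dots<b_r\Big\}.$$
Clearly $A(x)\le K$.

**Step 1: every $\varepsilon$-ladder of length $2Ks$ has $A(x)>3/\varepsilon$.** Among any $s$ vectors $y_1,\dots,y_s$ of norm at least $\tau>0$, two have a sum or a difference of norm above $(1+\varepsilon/2)\tau$. Otherwise, for $z$ in the convex hull of the vectors other than $y_i$,
$$\|y_i-z\|\ge2\tau-\|y_i+z\|\ge(1-\varepsilon/2)\tau>(1-\varepsilon)(1+\varepsilon/2)\tau,$$
and the vectors would form a $(1-\varepsilon)$-star.

Start from the $Ks$ vectors $x_{2j-1}-x_{2j}$, each of norm at least $\varepsilon$. In one round, pair up all but at most $s-1$ of the vectors as above, and replace each pair by its long sum or difference. The number of vectors plus $s-1$ falls by a factor of at most $2$ per round. So some vector survives $J$ rounds. It is a signed sum of $K$ of the initial vectors, and its norm is at least $(1+\varepsilon/2)^J\varepsilon$. The terms of one sign give $A(x)>3/\varepsilon$.

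**Step 2: every long enough $\varepsilon$-ladder $x$ yields an $\varepsilon$-ladder $x'$ of any prescribed length $M$ with $A(x')\le(1-\varepsilon)A(x)+2$.** Take any $rs$ terms of $x$, with $r\le K$, and split them into $r$ consecutive groups of size $s$. Let $y_l$ be the sum of the $l$-th terms of the groups.

The vectors $y_1,\dots,y_s$ have diameter at most $A(x)$ and do not form a $(1-\varepsilon)$-star. Hence there are an index $i$ and a probability vector $\lambda$ with $\lambda_i=0$ such that
$$\Big\|y_i-\sum_l\lambda_ly_l\Big\|\le(1-\varepsilon)A(x)+\tfrac12.$$
The term $\frac12$ lets us round the entries of $\lambda$ to multiples of $1/(2Ks)$.

Color each set of $Ks$ terms by the pairs $(i,\lambda)$ of its initial segments of sizes $s,2s,\dots,Ks$. Pass to a monochromatic subsequence of length $s+2KsM+Ks$. Set aside its first $s$ and its last $Ks$ terms. Cut the rest into $M$ consecutive blocks of size $2Ks$, and let $x'_t$ be the average of block $t$. Then $x'$ is an $\varepsilon$-ladder.

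Fix $r\le K$ and $a_1<b_1<\dots<b_r$, and let $(i,\lambda)$ be the common pair for $r$. For each $j$, let $p_j$ be a uniformly random term of block $a_j$. Also choose a uniformly random run of $s-1$ consecutive terms in block $b_j$. Let $q_j$ be the convex combination of this run with weights $\lambda_{i+1},\dots,\lambda_s,\lambda_1,\dots,\lambda_{i-1}$.

In $\sum_j(p_j-q_j)$, replace the last $i-1$ terms of the last run by the first $i-1$ terms that were set aside. This changes the sum by a vector of norm at most $1$. The result has the form $y_i-\sum_l\lambda_ly_l$ for $rs$ terms that begin a $Ks$-subset of the monochromatic subsequence. Therefore
$$\Big\|\sum_j(p_j-q_j)\Big\|\le(1-\varepsilon)A(x)+\tfrac32.$$
We have $\mathbb Ep_j=x'_{a_j}$. Each term of a run is uniform over all but $s-2$ positions of its block, so $\|\mathbb Eq_j-x'_{b_j}\|\le1/(2K)$. Taking expectations proves Step 2.

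Now apply Step 2 a total of $\lceil\varepsilon^{-1}\ln K\rceil$ times. If the first ladder is long enough, the last one has length $2Ks$ and $A\le1+2/\varepsilon\le3/\varepsilon$, which contradicts Step 1. Each application adds $\mathcal O(Ks)$ levels to the tower that bounds the required length. ■

In particular, a Banach space with $\gamma^*<1$ is superreflexive. Our concern here is the size of the bound.

### 4.3 Proofs of Theorems 3 and 4

**Proof** [of Theorem 3] For the first claim, apply Lemma 5 with $\varepsilon/2$. If $\gamma-\varepsilon/2\ge1$, then chains have length $1$. Otherwise $\operatorname{st}(1-\varepsilon/2)\le s$, and Lemmas 6 and 7 bound $\operatorname{ch}(\gamma-\varepsilon/2)$.

For the second claim, let $X$ be a $\gamma$-star with $n$ points. Every bipartition of $X$ has margin $\gamma$, so we may draw the labels independently and uniformly. Answer $\mathrm{SEED}(U,i)$ by inspecting the points of $U$ in a fixed order until one of class $i$ appears. Each query then inspects at most two new points in expectation. If two labels remain uninspected, the algorithm succeeds with probability at most $1/4$. By Markov's inequality it needs $\Omega(n)$ queries. ■

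**Proof** [of Theorem 4] Let $x_1,\dots,x_q$ be a $\beta$-chain of diameter $1$ in a Hilbert space, and let $\bar x_t$ be the mean of its first $t$ points. Then
$$\frac{q-1}2\ge\frac1q\sum_{i<j}\|x_i-x_j\|^2=\sum_{t=2}^q\frac{t-1}t\|x_t-\bar x_{t-1}\|^2\ge\beta^2(q-1-\ln q).$$
For $\beta=1/\sqrt2+\varepsilon/2$ this gives $q=\mathcal O(\varepsilon^{-1}\log\frac2\varepsilon)$, and Lemma 5 applies.

For fixed $\alpha>0$, the space $\mathbb R^m$ contains $2^{\Omega(m)}$ unit vectors whose pairwise inner products lie in $[-\alpha,\alpha]$. They form a $\gamma$-star whenever $\gamma<(1-\alpha)/\sqrt{2+2\alpha}$. The lower bound follows as in Theorem 3.

In $L_p[0,1]$, disjointly supported unit vectors give $\gamma^*\ge2^{-1/p}$, and Rademacher functions give $\gamma^*\ge2^{-(p-1)/p}$. Conversely, $2\,\mathbb E\|Y\|^r\le\mathbb E\|Y-Y'\|^r$ for i.i.d. mean-zero $Y,Y'$ (Naor and Oleszkiewicz, 2019, Theorem 1.2). By (1), this gives $\gamma^*\le2^{-1/r}$. ■

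## 5. A tower-type lower bound

Our main result is that the bound of Theorem 3 cannot be replaced by $k$ times an elementary function of $s$ and $1/\varepsilon$.

**Theorem 8** *For every sufficiently small $\varepsilon>0$ there is a normed space with $\operatorname{st}(1-2\varepsilon)\le1/\varepsilon$ and the following property. For every $2\le n\le\operatorname{tow}\big(c\sqrt{\log(1/\varepsilon)}\big)$ there is an $n$-point set on which learning $2$-partitions with margin $1-\varepsilon$, with success probability $1/2$, requires at least $\log_2(n-1)-1$ label queries.*

The space is provided by the next theorem. Fix $h\ge2$, and let $N=\operatorname{tow}(h)$ and $\Omega=\{0,\dots,N-1\}$. Let $E$ be the space of functions $F:\Omega\to\mathbb R$ with $F(0)=F(N-1)=0$.

**Theorem 9** *There are a norm on $E$ and a number $\delta=2^{-\mathcal O(h^2)}$ in $(0,1)$ with the following properties. First, $\|F\|\ge\max_u|F(u)|$ for all $F$, and $\|\mathbf 1_I\|=1$ for every nonempty interval $I\subseteq\{1,\dots,N-2\}$. Second, for all i.i.d. mean-zero $Y,Y'$ in $E$ and all $F,G\in E$,*
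$$\mathbb E\|Y-Y'\|^3\ge(1+\delta)\,\mathbb E\|Y\|^3,\tag{2}$$
$$\|F+G\|^3+\|F-G\|^3\ge(1+\delta)\big(\|F\|^3+\|G\|^3\big).\tag{3}$$

**Proof** [of Theorem 8] Choose $h=\Theta(\sqrt{\log(1/\varepsilon)})$ so that $\delta\ge20\varepsilon$. By (1) and (2), a $(1-2\varepsilon)$-star with $q\ge2$ points satisfies
$$(1-1/q)(1-2\varepsilon)<(1+\delta)^{-1/3}\le1-\delta/5\le1-4\varepsilon.$$
Hence $q\le1/\varepsilon$.

The vectors $x_j=\mathbf 1_{\{1,\dots,j\}}$, for $1\le j\le N-2$, are at pairwise distance $1$. Evaluation at $t+1$ separates $x_1,\dots,x_t$ from the remaining vectors by $1$. So these vectors form a $1$-ladder, and all $n-1$ ways of splitting $x_1,\dots,x_n$ into a prefix and a suffix have margin $1-\varepsilon$. An algorithm making $Q$ label queries identifies a uniformly random split with probability at most $2^Q/(n-1)$. ■

**Corollary 10** *For every sufficiently small $\varepsilon>0$ there is a Banach space that is uniformly non-square with gap $\varepsilon$ and has $\operatorname{lad}(1)\ge\operatorname{tow}\big(c\sqrt{\log(1/\varepsilon)}\big)$.*

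**Proof** Use the same space and the same ladder. For $u,v$ in the unit ball, apply (3) to $F=(u+v)/2$ and $G=(u-v)/2$. It gives $\min\{\|F\|,\|G\|\}\le(1+\delta)^{-1/3}\le1-\varepsilon$. ■

Inequalities (2) and (3) pass to $\ell_3$-sums, so both examples can be made infinite-dimensional.

The rest of this section proves Theorem 9. We start from a norm that counts the oscillations of a function at every scale. For such a norm, (2) and (3) can nearly fail because of interlaced waves, each of which is constant on the turning points of the others. We therefore let the turning points of a wave determine a few additional points, called *markers*, at which the norm also inspects the function. Two waves that interlace for $2^{\mathcal O(h)}$ periods always share a marker, and this forces a gain.

### 5.1 Common markers

For integers $0\le u<v$, let $\ell(u,v)$ be the largest $d$ such that $(u,v]$ contains a multiple of $2^d$. This multiple is unique. For $u<v<v'$, the numbers $\ell(u,v)$ and $\ell(v,v')$ are distinct, and their maximum is $\ell(u,v')$.

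For a set $A=\{a_0<\dots<a_j\}$ of nonnegative integers with $j\ge1$, we define its marker $\mu(A)\in(a_0,a_j]$ by induction on $j$. If $j=1$, the marker is the unique multiple just described. If $j\ge2$, let $\ell_i=\ell(a_{i-1},a_i)$.

- If $\ell_1,\dots,\ell_j$ is increasing, let $d=\mu(\{\ell_1,\dots,\ell_j\})$, and let $\mu(A)$ be the first multiple of $2^d$ in $(a_0,a_j]$.
- If it is decreasing, define $d$ in the same way and take the last such multiple.
- Otherwise let $\mu(A)=a_j$.

The multiples exist because $d\le\max_i\ell_i$.

**Lemma 11** *Let $R=2^{h+2}-2$ and $0\le u_1<\dots<u_R<\operatorname{tow}(h)$. For some $2\le j\le h+1$ there is a run of $2j$ consecutive terms whose odd-indexed terms and even-indexed terms form two sets with the same marker.*

**Proof** We use induction on $h$. The case $h=0$ is vacuous. Let $\ell_i=\ell(u_i,u_{i+1})$, so that $\ell_i<\operatorname{tow}(h-1)$. If $\ell_{i-1}<\ell_i>\ell_{i+1}$ for some $i$, then $\mu(\{u_{i-1},u_{i+1}\})=\mu(\{u_i,u_{i+2}\})$, and we are done.

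Otherwise the $\ell_i$ decrease to a minimum and then increase. One side of the minimum, excluding the minimum itself, has at least $(R-2)/2=2^{h+1}-2$ terms. By induction, this side has a run of $2j$ terms, with $j\le h$, whose two alternating subsets have the same marker $d$. Note that $d$ exceeds the smallest term of the run.

On the increasing side, write the run as $\ell_{i+1},\dots,\ell_{i+2j}$. Then $\ell_i<\ell_{i+1}<d$. Let
$$A=\{u_i,u_{i+2},\dots,u_{i+2j}\},\qquad B=\{u_{i+1},u_{i+3},\dots,u_{i+2j+1}\}.$$
The consecutive $\ell$-values of $A$ and of $B$ are exactly the two alternating subsets of the run. So $\mu(A)$ and $\mu(B)$ are the first multiples of $2^d$ after $u_i$ and after $u_{i+1}$, respectively. They coincide because $\ell_i<d$.

On the decreasing side, write the run as $\ell_i,\dots,\ell_{i+2j-1}$ and take the same $A$ and $B$. Their markers are the last multiples of $2^d$ up to $u_{i+2j}$ and up to $u_{i+2j+1}$. They coincide because $\ell_{i+2j}<d$. ■

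For $B\subseteq\Omega$, let the *closure* of $B$ consist of $B$ and all markers $\mu(A)$ with $A\subseteq B$ and $2\le|A|\le h+1$. The closure lies in $[\min B,\max B]$ and has at most $|B|^{h+1}$ points.

### 5.2 The norm

With $R$ as in Lemma 11, set
$$H=8R+16,\quad\kappa=\frac1{88(R+2)H^3},\quad w=\Big\lceil\frac{208}\kappa\Big\rceil,\quad L=w(w+1)^{2h+2},\quad\eta=\frac\kappa{10^5L}.$$

A *grid* is a set $T=\{0=t_0<\dots<t_{\nu+1}=N-1\}$. We write $\nu(T)=\nu$ for its number of interior points. To each grid we associate a multiset $\mathcal P(T)$ of pairs.

- If $\nu=0$, it is empty.
- If $\nu=1$, it consists of $L$ copies of each of $(t_0,t_1)$ and $(t_1,t_2)$.
- If $\nu\ge2$, then for each $i=0,\dots,\nu$ it contains all pairs $u<v$ from the closure of $\{t_i,\dots,t_{\min\{i+w,\nu+1\}}\}$.

In every case $\mathcal P(T)$ splits into at most $L$ families, each consisting of at most $2\nu$ non-overlapping intervals. For $\nu\ge2$, a family is obtained by fixing $i$ modulo $w$ and the position of the pair in an enumeration.

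Define
$$\Phi_T(F)=\sum_{i=0}^{\nu(T)}|F(t_{i+1})-F(t_i)|-\nu(T),\qquad M_T(F)=\sum_{(u,v)\in\mathcal P(T)}\big(F(u)-F(v)\big)^2,$$
$$\Phi(F)=\max_T\Phi_T(F),\qquad\Psi(F)=\max_T\big(\Phi_T(F)+\eta M_T(F)\big).$$
Let $T(F)$ be the first maximizer for $\Psi(F)$ in a fixed order. Write $\nu(F)=\nu(T(F))$ and $M(F)=M_{T(F)}(F)$.

For a nonnegative function $\varphi$ on $E$, let
$$\langle\varphi\rangle(F)=\int_0^\infty\varphi(F/t)\,t^2\,dt.$$
This is positively homogeneous of degree $3$. We define
$$\|F\|=\langle\Psi\rangle(F)^{1/3},\qquad P(F)=\langle\Phi\rangle(F).$$
The function $\Psi$ is convex, even and nonnegative. It vanishes near $0$ and grows at most quadratically. Hence $\langle\Psi\rangle$ is finite, convex and even, and $\|\cdot\|$ is a seminorm.

Let $\psi(a)=\max\{0,\,2a-1+2\eta La^2\}$. Grids with at most one interior point show that $\Psi(F)\ge\psi(\max_u|F(u)|)$. Equality holds for $F=a\mathbf 1_I$ with $a>0$. Indeed, this function has variation at most $2a$ on any grid, and each of the $L$ families contributes at most $2a^2$ to $M_T$. So $\|\cdot\|$ is a norm, and a constant multiple of it has the first property in Theorem 9. Inequalities (2) and (3) do not depend on this scaling.

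A *zigzag* of $F$ with height $a$ and $r\ge1$ turns is a sequence $p_0<\dots<p_{r+1}$ along which the increments of $F$ are alternately at least $a$ and at most $-a$, starting with either sign. A *spike* is a zigzag with one turn. Let $z_a(F)$ be the largest number of turns of a zigzag of height $a$, or $0$ if there is no such zigzag.

**Lemma 12** *For every $F\in E$,*
$$\|F\|^3\le5P(F),\qquad\langle\nu\rangle(F)\le13P(F),\qquad\langle M\rangle(F)\le216LP(F),\qquad\langle z_H\rangle(F)\ge\frac{P(F)}{11H^3}.$$

**Proof** Let $\Lambda(F)=\int_1^\infty u\,\Phi(F/u)\,du$. By homogeneity, $\langle\Lambda\rangle=P$.

Let $\Delta_j$ be the absolute increments of $F$ over a family of non-overlapping intervals. The grid formed by the endpoints of the intervals with $\Delta_j>2u$ shows that $\sum_j(\Delta_j/u-2)_+\le\Phi(F/u)$. Moreover,
$$\Delta^2\le8+2(\Delta-2)_+^2=8+8\int_1^\infty u(\Delta/u-2)_+\,du.$$
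Summing over the families of $\mathcal P(T)$ gives
$$M_T(F)\le L\big(16\nu(T)+8\Lambda(F)\big).\tag{4}$$
Since $64\eta L\le1$, taking $T=T(F)$ yields
$$\Psi(F)+\tfrac14\nu(F)\le\tfrac12\Phi(2F)+\tfrac18\Lambda(F).$$
Thus $\langle\Psi\rangle+\frac14\langle\nu\rangle\le\frac{33}8P$. Together with $\langle\Psi\rangle\ge P$ and (4), this proves the first three bounds.

For the last bound, let $T$ maximize $\Phi_T(F)$. Deleting an interior point must reduce the variation by at least $1$. So the two increments at that point have opposite signs and size at least $1/2$. Hence $\nu(T)\le z_{1/2}(F)$, and
$$\Phi(F)=2\Phi_T(F/2)+\nu(T)\le2\Phi(F/2)+z_H(2HF).$$
Integrating gives $P\le P/4+8H^3\langle z_H\rangle$. ■

### 5.3 Defects

A grid *misses* a spike $(p_0,p_1,p_2)$ if it has no point strictly between $p_0$ and $p_2$. Let $\sigma(F,T)$ be the largest number of non-overlapping spikes of $F$, of height $2$, that $T$ misses. The *defect* of an ordered pair of functions is
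$$D(F,G)=M_{T(F)}(G)+\sigma\big(F,T(F)\big)+\sigma\big(F-G,T(F)\big).$$
The next lemma shows that defects produce a gain in Jensen's inequality.

**Lemma 13** *If $Y$ has mean zero, then for every $F\in E$,*
$$\mathbb ED(F,Y)\le\frac2\eta\big(\mathbb E\Psi(F-Y)-\Psi(F)\big)+2\eta M(F).$$

**Proof** Let $T=T(F)$ and $g=\mathbb E\Psi(F-Y)-\Psi(F)$. The function $\Phi_T$ is convex and $M_T$ is a quadratic form. Therefore
$$\mathbb E\Phi_T(F-Y)\ge\Phi_T(F),\qquad\mathbb EM_T(F-Y)=M_T(F)+\mathbb EM_T(Y).$$
It follows that $g\ge\eta\,\mathbb EM_T(Y)$.

Adding the points of a missed spike to a grid raises the variation by at least $4$, and raises $\nu$ by at most $3$. Hence, for every $G$,
$$\sigma(G,T)\le\Phi(G)-\Phi_T(G)\le\Psi(G)-\Phi_T(G).$$
Since $\Psi(F)-\Phi_T(F)=\eta M(F)$, we get $\sigma(F,T)\le\eta M(F)$ and $\mathbb E\sigma(F-Y,T)\le g+\eta M(F)$. Adding the three bounds completes the proof. ■

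Conversely, every large oscillation is accompanied by defects. This is where the markers are used.

**Lemma 14** *(a) For any $F_1,\dots,F_4\in E$,*
$$\frac{z_H(F_1)}{8(R+2)}\le\frac1w\sum_i\nu(F_i)+\sum_{i\ne j}D(F_i,F_j).$$
*(b) For any two functions $F_1,F_2\in E$, the same inequality holds with $D(F_i,F_j)+D(F_i,-F_j)$ in place of $D(F_i,F_j)$.*

**Proof** Let $T_i=T(F_i)$ and $z=z_H(F_1)$, and assume $z\ge1$. Fix a zigzag of $F_1$ with height $H$ and $z$ turns. Cut it into *cells*, each spanning four increments, and group the cells into non-overlapping *windows* of $R+2$ consecutive cells. If $z<4(R+2)$, use instead $\Omega$ as the only window. We call this the *short case*. In either case there are at least $z/(8(R+2))$ windows.

Call a window $W$ *clean* if the following hold for all $i\ne j$.

1. $|T_i\cap W|\le w+1$.
2. $|F_j(u)-F_j(v)|\le1$ for every pair $(u,v)\in\mathcal P(T_i)$ that lies in $W$.
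3. $T_i$ misses no spike of height $2$ in $W$ of $F_i$ or of $F_i-F_j$. In part (b), the same holds for $F_i+F_j$.

The number of windows that are not clean is at most the right-hand side of the inequality. So it suffices to derive a contradiction from a clean window $W$.

Let $B_i$ be the closure of $T_i\cap W$ if $\nu(T_i)\ge2$, and let $B_i=T_i\cap W$ otherwise. By properties 1 and 2,
$$F_j\text{ varies by at most }1\text{ on }B_i\text{ whenever }j\ne i.\tag{5}$$

**The grids follow the zigzag.** Let $(p,p',p'')$ be a spike of $F_1$ in $W$ of height at least $2$, say an upward one. Then some $a\in T_1\cap(p,p'')$ has $F_1(a)>F_1(p')-2$, with no point of $T_1$ strictly between $a$ and $p'$. If $p'\in T_1$, take $a=p'$. Otherwise, apply property 3 to $p'$ and its two neighbors in $T_1\cup\{p,p''\}$. Downward spikes are symmetric.

Outside the short case, apply this to the three turns inside a cell. The resulting points of $T_1$ appear in the same order as the turns, because no grid point separates any of them from its turn. They form a spike of $F_1$ of height $H-4$ in the interior of the cell. By (5), they also form a spike of $F_j-F_1$ of height $H-5\ge2$. By property 3, *every $T_j$ meets the interior of every cell of $W$*. Furthermore, for every real number $\theta$, the second cell contains a point
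$$a\in T_1\quad\text{with}\quad|F_1(a)-\theta|>H/2-2=4R+6.\tag{6}$$

In the short case, (6) holds with $\theta=0$ for some $a\in T_1$. Indeed, some $p$ has $|F_1(p)|\ge H/2$, and we may use the spike $(0,p,N-1)$.

**Part (a).** Any two sets $B_i,B_j$ intersect. In the short case they share the point $0$. Otherwise, pick points alternately from $T_i$ and $T_j$ in the interiors of $R$ consecutive cells, and apply Lemma 11. By (5), each $F_l$ therefore varies by at most $2$ on $\bigcup_{i\ne l}B_i$.

Let $V=(T_2\cup T_3\cup T_4)\cap W$. Let $\theta$ be a value of $F_1$ on $V$, with $\theta=0$ in the short case, and take $a$ as in (6). Then $a\notin V$, and $V$ has points on both sides of $a$. Let $u^-<a<u^+$ be the nearest such points. They form a spike of $F_1$ of height at least $4$.

Choose one grid among $T_2,T_3,T_4$ that contains $u^-$, and one that contains $u^+$. Let $j\in\{2,3,4\}$ be different from both indices. Then $F_j$ varies by at most $2$ on $\{u^-,a,u^+\}$. So these points form a spike of $F_j-F_1$ of height $2$ that $T_j$ misses. This contradicts property 3.

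**Part (b).** By (5), we can subtract constants from $F_1$ and $F_2$ to obtain $G_1$ and $G_2$ with $|G_1|\le1$ on $B_2$ and $|G_2|\le1$ on $B_1$. In the short case we take both constants to be $0$. By (6), some $a_1\in T_1$ has $|G_1(a_1)|>4R+6$.

Suppose that $a\in T_1\cap W$ has $|G_1(a)|=A\ge6$, and that its neighbors $b^-<a<b^+$ in $T_2$ lie in $W$. Say $G_1(a)=A$, the other sign being symmetric. For each $\xi\in\{-1,1\}$, the function $G_1+\xi G_2$ is at least $A-1$ at $a$, and at most $1+\xi G_2(b^\pm)$ at $b^\pm$. By property 3, one of $b^-,b^+$ satisfies $\xi G_2>A-4$. The two values of $\xi$ require different points, so $|G_2(b^+)|>A-4$. The same argument applies with the indices $1$ and $2$ exchanged.

Iterating, we obtain points $a_1<a_2<\dots<a_R$ that lie alternately in $T_1$ and $T_2$. Each is the first point of its grid after the previous one. At each of them, the corresponding $G_i$ exceeds $6$ in absolute value. The neighbors needed along the way lie in $W$. In the short case this is trivial. Otherwise it holds because both grids meet the interior of every cell, so $a_r$ lies in one of the cells $2,\dots,r+1$.

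Both grids now have at least two interior points. Lemma 11 gives a point $q\in B_1\cap B_2$ with $a_1<q\le a_R$. Since $|G_1(q)|,|G_2(q)|\le1$, we have $a_r<q<a_{r+1}$ for some $r$. Choose $\xi$ so that $G_1+\xi G_2$ has the same sign at $a_r$ and at $a_{r+1}$. Its absolute value is at least $5$ at these two points, and at most $2$ at $q$. Thus $(a_r,q,a_{r+1})$ is a spike of height $2$, and it is missed by the grid that contains $a_{r+1}$. This contradicts property 3. ■

### 5.4 Proof of Theorem 9

It remains to prove (2) and (3). We take $\delta=\eta\kappa/240$. Since $1/\kappa$ and $w$ are $2^{\mathcal O(h)}$, we have $\delta=2^{-\mathcal O(h^2)}$.

For (2), let $Y_1,\dots,Y_4$ be independent copies of $Y$. Apply Lemma 14(a) to $Y_1/t,\dots,Y_4/t$ and take expectations. Bound each of the twelve defects by Lemma 13, and integrate against $t^2\,dt$. By Lemma 12,
$$\kappa\,\mathbb EP(Y)\le\Big(\frac{52}w+5184\,\eta L\Big)\mathbb EP(Y)+\frac{24}\eta\Big(\mathbb E\|Y-Y'\|^3-\mathbb E\|Y\|^3\Big).$$
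The first term on the right is at most $\kappa\,\mathbb EP(Y)/2$. Hence
$$\mathbb E\|Y-Y'\|^3-\mathbb E\|Y\|^3\ge\frac{\eta\kappa}{48}\,\mathbb EP(Y)\ge\delta\,\mathbb E\|Y\|^3.$$

For (3), assume without loss of generality that $P(F)\ge P(G)$. Apply Lemma 14(b) to $F/t$ and $G/t$. Bound the defects by Lemma 13, taking $Y$ to be the other function with a uniformly random sign. Integrating as before,
$$\kappa P(F)\le\Big(\frac{26}w+1728\,\eta L\Big)P(F)+\frac4\eta\Big(\|F+G\|^3+\|F-G\|^3-\|F\|^3-\|G\|^3\Big).$$
Again the first term is at most $\kappa P(F)/2$. Since $\|F\|^3+\|G\|^3\le10P(F)$, inequality (3) follows. ■

## 6. Conclusions and future work

With one known norm, the convex hull margin has a sharp threshold in every normed space. Above it, the number of queries is independent of $n$, and depends on the space only through the size of its stars at a slightly smaller margin. That dependence is non-elementary in the worst case, and so is the quantitative content of James's theorem.

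Three questions remain. First, the heights of our towers do not match: for $s=1/\varepsilon$ they are $\Omega(\sqrt{\log(1/\varepsilon)})$ and $(2/\varepsilon)^{\mathcal O(1/\varepsilon)}$. Second, we do not determine the query complexity exactly at the critical margin. Third, our algorithm does not cover classes with different unknown norms, and it would be interesting to know which families of norms admit a similar threshold.
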